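# Error Tolerance Equals Tamper Tolerance for Discrete Event Systems Observed over Nonsingular Memoryless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies fault diagnosis in discrete event systems, modeled by nondeterministic finite automata, whose observations are deleted, inserted, and substituted at random for as long as the system operates. The errors come from a known memoryless channel. The plant has no probabilistic model and may follow any behavior that does not depend on the errors. Suppose that an explicit matrix of error probabilities is nonsingular. We prove that faults can be diagnosed with arbitrarily small error probability if and only if the plant is tamper-tolerant diagnosable under every finite cost constraint on the same types of corruption. The property is therefore independent of the error rates and verifiable in polynomial time. Every channel without substitutions is nonsingular, and the equivalence fails for every singular channel. The proposed diagnoser also withstands an omniscient attacker who tampers at a small positive rate. For a fixed channel, its delay depends on the number of plant states $|X|$ through a factor $2^{O(|X|^2)}$, and the order of this exponent is optimal in the worst case. The diagnoser is extended to one-parameter channel families of unknown intensity that are ordered by degradation, and the equivalence to positively correlated two-state Markov losses.

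## I. Introduction

Fault diagnosis in discrete event systems (DESs) asks whether an unobservable fault can be inferred from the events that follow it [2], [3]. In a networked system, these events reach the diagnoser through a channel that may delete, insert, or substitute symbols. Such corruption has two sources. An attacker chooses its actions carefully but has limited resources. Noise acts blindly but never stops.

Li, Hadjicostis, Wu, and Li [1] treat both sources by assigning a positive cost to each corruption and bounding the total cost by a constant $C$. They compute least-cost state estimates and verify $C$-constrained tamper-tolerant diagnosability. They also decide whether some finite $C$ lets an attacker hide a fault forever. However, a channel with a fixed positive error rate exceeds every such bound with probability one. Moreover, the costs stand in for likelihoods, and their assignment is left open in [1]. This raises the question of what a guarantee against finitely many attacks says about a noisy channel.

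Earlier work on persistent errors follows two main lines. In the first, a verdict must be correct under every admissible error pattern. Examples are diagnosis under intermittent losses [4], under fair nondeterministic observations [5], and under erasures of bounded rate and burst size [6]. No such verdict is possible when every received sequence has a fault-free explanation. In the second line, the diagnoser may err with small probability, but the plant is assumed to be stochastic with known probabilities [7], [8]. Diagnosis then rests on distinguishing hidden Markov chains [9], [10].

This paper keeps the logical plant of [1] and puts probabilities only on the channel. The diagnoser must succeed on every behavior of the plant. For nonsingular channels, the exact condition turns out to be the one tested in [1]. For instance, a plant that tolerates every finite number of deletions remains diagnosable when each observation is independently lost with probability $0.99$.

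The proof replaces costs by signed scores that invert the channel in expectation. For substitutions, this idea underlies universal denoising [11]. For deletions, it comes from trace reconstruction, where Möbius transformations were used in [12], [13] and substring statistics were recovered in [14], [15]. Those reconstruction results use many independent traces of one word and error rates that do not depend on the symbol. Here there is a single stream, the rates depend on the symbol, and substring frequencies alone do not determine the diagnosis (Example 2).

The paper makes three contributions.

1) For every known nonsingular memoryless channel, diagnosability under random errors is shown to be equivalent to tamper-tolerant diagnosability for all $C$ (Theorem 1). No other memoryless channel has this property (Theorem 2).

2) A diagnoser is constructed that handles noise and tampering together. For a fixed nonsingular channel, its delay is $2^{O(|X|^2)}(C+\ln(\nu/\alpha))$, where $\nu$ is the fault time and $\alpha$ is the error probability. A family of plants shows that the dependence on $|X|$, $C$, and $\alpha$ is optimal up to the constant in the exponent (Theorem 3).

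3) The error intensity need not be known when the channel lies on a known degradation scale (Theorem 4). The equivalence also holds for positively correlated two-state Markov losses, but can fail for negatively correlated ones (Theorem 5).

## II. Background and Preliminaries

The plant is a nondeterministic finite automaton $G=(X,\Sigma,\delta,X_0)$ with observable events $\Sigma_o$, unobservable events $\Sigma_{uo}$, and one class of fault events $\Sigma_f\subseteq\Sigma_{uo}$. Every state has an outgoing transition, and there is no cycle of unobservable events. The empty word is $\varepsilon$, and $\Sigma_o^\omega$ is the set of infinite words over $\Sigma_o$. Throughout,
$$k=|X|^2.$$

Let $Q_N=X\times\{N\}$ and $Q_F=X\times\{F\}$. For $a\in\Sigma_o$, write $(x,l)\xrightarrow{a}(x',l')$ if $x'\in\delta(x,sa)$ for some $s\in\Sigma_{uo}^*$, where $l'=F$ exactly when $l=F$ or $s$ contains a fault. A *run* is a finite or infinite path
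$$q_0\xrightarrow{u_1}q_1\xrightarrow{u_2}q_2\cdots,\qquad q_0\in X_0\times\{N\}.$$
Its word is $u=u_1u_2\cdots$. Let $\tau$ be the first index with $q_\tau\in Q_F$. The run is *faulty* if this index exists. Otherwise it is *fault-free* and $\tau=\infty$.

As in [1], a set $AT$ of permitted corruptions is given, each with a positive cost. Its elements are deletions $(a,\varepsilon)$, insertions $(\varepsilon,b)$, and substitutions $(a,b)$ with $a\ne b$. The set is arbitrary, so some symbols may be protected. An *operation* is an element of $AT$ or a *copy* $(a,a)$, which costs nothing. A *record* is a sequence of operations. It *reads* the concatenation of their first components and *reports* the concatenation of their second components. A record of a run is one that reads the word of that run.

**Definition 1** ([1]). $G$ is *$C$-constrained tamper-tolerant diagnosable* if there is an $n$ with the following property. A finite fault-free run and a finite run with at least $n$ steps after $\tau$ never have records, each of cost at most $C$, that report the same word. We call $G$ *tamper-tolerant* if this holds for every $C$.

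For $y\in\Sigma_o^*$, let $S(y)$ be the set of last states of the finite runs that have a record, of any cost, reporting $y$. The set $S(yb)$ is obtained from $S(y)$ by applying one operation that reports $b$ and then any number of deletions. Hence
$$\mathcal S=\{S(y)\mid y\in\Sigma_o^*\}$$
is the state set of a deterministic *observer* with at most $4^{|X|}$ states. We write $S\cdot y$ for the observer state reached from $S$ on $y$.

A pair $(q_N,q_F)\in Q_N\times Q_F$ is *confusable* if some $S\in\mathcal S$ contains both states. The pair *shares* a word if that word labels both a path from $q_N$ inside $Q_N$ and a path from $q_F$. The next proposition restates the criterion of [1, Sec. VI] in the form needed later.

**Proposition 1.** The following are equivalent:

(a) $G$ is tamper-tolerant;

(b) no confusable pair shares an infinite word;

(c) no confusable pair shares a word of length $k$.

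*Proof.* Suppose that (b) fails. Take two records witnessing confusability and extend them by copies of the shared word. Their costs do not grow, so (a) fails.

Suppose that (c) fails. The two paths visit $k+1$ pairs in $Q_N\times Q_F$. Some pair repeats, so (b) fails.

Finally, assume (c). Consider records of a fault-free run and of a faulty run that have the same report and at most $c$ corruptions each. With at most $2c$ exceptions, each step of the faulty run after $\tau$ is read by a copy whose symbol is also reported by a copy in the other record. The corruptions divide these steps into at most $2c+1$ stretches that are consecutive in both records. Each stretch is shared by a confusable pair and so has length less than $k$. Thus fewer than $(2c+1)k$ steps follow $\tau$. Since a bound on the cost gives a bound on $c$, (a) holds. ∎

Condition (b) can be checked in polynomial time without constructing the observer. The confusable pairs are found by a search on pairs of states, in which either one side performs a deletion or both sides report the same symbol. One then checks whether a cycle in $Q_N\times Q_F$ can be reached from them and traversed using only copies.

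## III. Observation Sequences under Random Errors

**Definition 2.** A *memoryless channel* $W$ consists of nonnegative numbers $\iota_b$, $d_a$, and $w_{ab}$, for $a,b\in\Sigma_o$, such that
$$\iota:=\sum_b\iota_b<1,\qquad d_a+\sum_b w_{ab}=1,\qquad w_{aa}>0.$$
On an infinite input it produces a record, using fresh randomness at each step. With probability $\iota_b$ it inserts $b$. With probability $1-\iota$ it reads the next input symbol $a$, which it then deletes with probability $d_a$ or reports as $b$ with probability $w_{ab}$.

The *support* of $W$ is the set of corruptions that have positive probability. The channel is *nonsingular* if the matrix $K$ with entries
$$K_{ab}=w_{ab}+d_a\iota_b$$
is invertible.

Unless stated otherwise, "channel" means memoryless channel. The term $d_a\iota_b$ reflects that deleting $a$ and then inserting $b$ looks like a substitution. If there are no substitutions, then
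$$\det K=\Big(1+\sum_a\frac{d_a\iota_a}{1-d_a}\Big)\prod_a(1-d_a)>0.$$
For a general support, $\det K$ is a polynomial in the error probabilities that equals $1$ when they vanish. The singular channels with that support therefore form a set of measure zero.

Fix an infinite run and let $y=y_1y_2\cdots$ be the reported word, which is almost surely infinite. Time is measured in reported symbols. Let $n_t$ be the number of plant symbols that have been read when $y_t$ is reported, with $n_0=0$. On this clock, the fault time is
$$\nu=\min\{t\mid n_t\ge\tau\},$$
with $\nu=\infty$ on fault-free runs. A *diagnoser* decides from $y_1\cdots y_t$ whether to raise an irrevocable alarm at time $t$. Its alarm time is denoted by $T$, and $T<\nu$ is a *false alarm*.

**Definition 3.** $G$ is *error-tolerant diagnosable under $W$* if, for every $\alpha>0$, some diagnoser satisfies $\Pr(T<\nu)\le\alpha$ on every infinite run and $\Pr(T=\infty)\le\alpha$ on every infinite faulty run.

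The run is fixed first, and probabilities refer only to the channel. Thus the definition covers every distribution on runs that is independent of the channel's randomness. It does not cover a plant that reacts to the errors.

We also allow tampering on top of the noise.

**Definition 4.** An *attacker* knows the run, the diagnoser, and the entire record produced by the channel, including its future. An *alteration* adds an insertion, removes an insertion, or replaces an operation that reads a symbol by another operation that reads the same symbol. The result must again be a record. The *position* of an alteration is the number of symbols that the altered record reports before it. For an integer $C\ge0$, a *$(C,\rho)$-attacker* makes at most $C+\rho L$ alterations in any $L$ consecutive positions, for every $L\geq 1$.

Under attack, $y$, $n_t$, $\nu$, and $T$ refer to the altered record. The case $\rho=0$ is a bound on the total number of attacks.

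Least-cost estimation does not solve this diagnosis problem, even without an attacker.

**Example 1.** From its initial state, a plant either generates a word in $(aa+ba+bb)^\omega$, or suffers a fault and generates $(ab)^\omega$. Let $AT=\{(a,b),(b,a)\}$, and let the channel flip each symbol with probability $1/3$. Substitutions preserve the division into pairs, so the plant is tamper-tolerant.

Give the two substitutions any positive costs $c_1$ and $c_2$, and consider the faulty run. The faulty explanation costs $(c_1+c_2)/3\ge\frac23\min(c_1,c_2)$ per pair on average. The best fault-free explanation pays only when $ab$ is received, so it costs $\frac49\min(c_1,c_2)$ per pair on average. By the law of large numbers, the least-cost estimate is almost surely wrong from some time on, for every choice of costs.

## IV. Estimation under Random Errors

We first show that any property of the next $k$ plant symbols has an almost unbiased estimate based on the next few reported symbols. For $v\in\Sigma_o^\omega$ and $g:\Sigma_o^m\to\mathbb R$, let $\mathbb E_v g$ be the mean of $g(y_1\cdots y_m)$ when the channel input is $v$.

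**Proposition 2.** Let $W$ be nonsingular and let $0<\gamma<1$. There are $m=O(k+\log(1/\gamma))$ and $B=2^{O(m)}$ with the following property. For every $\Psi\subseteq\Sigma_o^k$, there is $g:\Sigma_o^m\to[-B,B]$ such that
$$\big|\mathbb E_v g-\mathbf 1[v_1\cdots v_k\in\Psi]\big|\le\gamma\qquad\text{for all }v\in\Sigma_o^\omega .$$
The implied constants depend only on $W$ and are uniform on compact sets of nonsingular channels.

*Proof.* We work with operators on the bounded functions on $\Sigma_o^\omega$, under the supremum norm. Let $I$ be the identity and define
$$(M_af)(v)=\mathbf 1[v_1=a]\,f(v_2v_3\cdots).$$
Then $\|M_a\|\le1$, and $M_{z_1}\cdots M_{z_k}\mathbf 1$ is the indicator that the input begins with $z_1\cdots z_k$. Put
$$D=(1-\iota)\sum_a d_aM_a,\qquad R=(I-D)^{-1}.$$
At each $v$ only one summand of $D$ contributes. Hence $\|D\|\le d:=\max_a d_a<1$, so $R$ exists and $\|R\|\le1/(1-d)$.

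*1) Output probabilities.* Let $P_y(v)$ be the probability that the report on input $v$ begins with the finite word $y$. Conditioning on the first operation gives
$$P_{by}=DP_{by}+\Big(\iota_bI+(1-\iota)\sum_aw_{ab}M_a\Big)P_y .$$
Solving for $P_{by}$ and using $R=I+RD$, we obtain $P_{by}=U_bP_y$, where
$$U_b=\iota_bI+(1-\iota)\sum_aK_{ab}\,RM_a. \tag{1}$$
Consequently $P_{y_1\cdots y_j}=U_{y_1}\cdots U_{y_j}\mathbf 1$.

Call an operator *affine* if it is a linear combination of $I$ and the $U_b$. Since $K$ is invertible, (1) shows that each $RM_a$ is affine. So is $R=I+(1-\iota)\sum_ad_aRM_a$.

*2) Removing the factor $R$.* Let $r=(1+d)/2$ and consider the affine operator
$$V=I-(1-r^2)R=\phi(D),\qquad \phi(z)=\frac{r^2-z}{1-z}.$$
On the circle $|z|=r$ we have $r^2-z=z(\bar z-1)$, so $|\phi(z)|=r$. By Cauchy's estimate, the $i$th Taylor coefficient of $\phi^j$ has modulus at most $r^{j-i}$. Therefore
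$$\|V^j\|\le\sum_{i\ge0}r^{j-i}d^i=\frac{r^{j+1}}{r-d}.$$
It follows that $(1-r^2)\sum_jV^jR=\sum_jV^j(I-V)=I$. Hence
$$M_a=\sum_{j\ge0}H_{j,a},\qquad H_{j,a}=(1-r^2)V^j(RM_a).$$
Each $H_{j,a}$ is a product of $j+1$ affine operators, and $\|H_{j,a}\|\le hr^j$ with $h=r/((r-d)(1-d))$.

*3) Truncation.* The indicator to be estimated equals
$$\sum_{z\in\Psi}\ \sum_{j_1,\dots,j_k\ge0}H_{j_1,z_1}\cdots H_{j_k,z_k}\mathbf 1 .$$
The terms with $j_1+\dots+j_k>J$ have total norm at most
$$r^{J/2}\Big(\frac{|\Sigma_o|\,h}{1-\sqrt r}\Big)^k .$$
This is at most $\gamma$ for some $J=O(k+\log(1/\gamma))$. Let $m=J+k$. At most $|\Sigma_o|^k2^m$ terms remain, and each involves at most $m$ affine factors.

Let $\Lambda\ge1$ bound the sum of the absolute coefficients in the affine expression of $V$ and in that of each $RM_a$. Expanding the remaining terms gives $\sum_{|y|\le m}c_yP_y$ with
$$\sum_y|c_y|\le B:=|\Sigma_o|^k(2\Lambda)^m .$$
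Define $g(y')$ as the sum of $c_y$ over all prefixes $y$ of $y'$. Then $|g|\le B$ and $\mathbb E_vg=\sum_yc_yP_y(v)$, as required. On a compact set of nonsingular channels, $d$ stays away from $1$ and $\Lambda$ is bounded, which gives the uniformity. ∎

**Example 2.** In Example 1, take
$$g(ab)=4,\qquad g(aa)=g(bb)=-2,\qquad g(ba)=1.$$
The mean of $g$ is $1$ if the transmitted pair is $ab$, and $0$ otherwise. Note that $ba$ counts as evidence for the fault although it is the pair farthest from $ab$. Note also that the fault-free word $(ba)^\omega$ has the same substring frequencies as the faulty word $(ab)^\omega$. The score must therefore be applied in the correct phase.

In general, the observer supplies this context. Assume that $G$ is tamper-tolerant. For $S\in\mathcal S$, let $\Psi_S$ be the set of words of length $k$ that label a path from $S\cap Q_F$. By Proposition 1(c), every infinite run with $q_i\in S$ satisfies
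$$u_{i+1}\cdots u_{i+k}\in\Psi_S\ \text{ if }i\ge\tau,\qquad u_{i+1}\cdots u_{i+k}\notin\Psi_S\ \text{ if }i+k<\tau. \tag{2}$$

A *score* is a family of functions $g_S:\Sigma_o^m\to[-B,B]$, for $S\in\mathcal S$, with $B\ge1$. Given $0<\gamma<1$, an integer $C\ge0$, and $0<\alpha\le1/2$, set
$$\eta=\frac{\gamma}{48B},\qquad \ell=\Big\lceil\frac1\eta\Big(\frac{32\cdot4^{|X|}mB^2}{\gamma^2}+\frac{k}{1-\iota}\Big)\Big\rceil,$$
$$A_0=\ell/\eta^2,\qquad L_t=\big\lceil A_0\big(C+\ln(t/\alpha)\big)\big\rceil. \tag{3}$$
Here $\iota$ may be replaced by any upper bound smaller than $1$. For $t\ge L_t$, define the moving average
$$\bar Z_t=\frac1{L_t}\sum_{s=t-L_t}^{t-m}g_{S(y_1\cdots y_s)}(y_{s+1}\cdots y_{s+m}), \tag{4}$$
which depends only on $y_1\cdots y_t$.

One alteration can change all later observer states, and hence all later terms of (4). The next proof handles this by controlling every observer state at once.

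**Proposition 3.** Let $G$ be tamper-tolerant and let the support of $W$ be contained in $AT$. Let $J_N$ and $J_F$ be intervals such that, for all $S$ and $v$, the mean $\mathbb E_vg_S$ lies in $J_F$ if $v_1\cdots v_k\in\Psi_S$, and in $J_N$ otherwise. Then on every infinite run, with probability at least $1-\alpha$, the following hold for all $(C,1/A_0)$-attackers and all $t\ge L_t$:

(a) if $t<\nu$, then $\bar Z_t$ is within $\gamma$ of $J_N$;

(b) if $t-L_t\ge\nu$, then $\bar Z_t$ is within $\gamma$ of $J_F$.

*Proof.* Let $\tilde y$ and $\tilde n_s$ refer to the unaltered record, and let $\mathcal F_s$ be its history up to its $s$th report. Given $\mathcal F_s$, the rest of $\tilde y$ is distributed as the report on the input $u_{\tilde n_s+1}u_{\tilde n_s+2}\cdots$.

*1) Typical blocks.* For $j\ge0$, *block $j$* is the part of the unaltered record after report $j\ell$, up to and including report $(j+1)\ell$. For $S\in\mathcal S$ and $j\ell\le s\le(j+1)\ell-m$, put
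$$S_s=S\cdot\tilde y_{j\ell+1}\cdots\tilde y_s,\qquad Y_s=g_{S_s}(\tilde y_{s+1}\cdots\tilde y_{s+m}),\qquad \mu_s=\mathbb E[Y_s\mid\mathcal F_s].$$
Thus $\mu_s=\mathbb E_vg_{S_s}$, where $v$ is the input still unread at report $s$. The block is *typical* if it reads at least $k$ symbols and
$$\Big|\sum_s(Y_s-\mu_s)\Big|\le\frac{\gamma\ell}{2}\qquad\text{for every }S\in\mathcal S. \tag{5}$$
This event is determined by $\mathcal F_{(j+1)\ell}$.

Condition on $\mathcal F_{j\ell}$. The differences $Y_s-\mu_s$ are bounded by $2B$, and two of them are orthogonal if their indices differ by at least $m$. Their sum therefore has second moment at most $8mB^2\ell$. By Chebyshev's inequality and a union bound, (5) fails with probability at most $32\cdot4^{|X|}mB^2/(\gamma^2\ell)$.

Reading $k$ symbols takes $k/(1-\iota)$ operations on average, and a block has at least $\ell$ operations. By Markov's inequality, it reads fewer than $k$ symbols with probability at most $k/((1-\iota)\ell)$. By the choice of $\ell$, the block is atypical with conditional probability at most $\eta$.

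*2) A good event.* If $t\ge L_t$, then $t\ge2$, so $L_t\ge A_0(C+1)$. Put $h_t=\lceil4L_t/\ell\rceil\le5L_t/\ell$. By the Azuma–Hoeffding inequality, more than $2\eta h_t$ of $h_t$ given consecutive blocks are atypical with probability at most
$$e^{-2\eta^2h_t}\le(\alpha/t)^8.$$
We have $\sum_{t\ge2}(2t+1)(\alpha/t)^8\le\alpha$. Hence, with probability at least $1-\alpha$, this happens for no $t\ge L_t$ and no starting block $j\le2t$. Fix a record in this event. The rest of the proof is deterministic.

*3) Discarding damaged blocks.* Fix an attacker and a time $t\ge L:=L_t$. Align the altered and unaltered records, and assign each added insertion to the block in which it is placed. The *window* is the part of the altered record after report $t-L$, up to and including report $t$.

There are at most $C+t/A_0\le t$ alterations up to the end of the window. Inside the window there are at most $C+L/A_0\le2\eta^2L/\ell$. Each alteration changes the number of reports by at most one. The corresponding part of the unaltered record is thus preceded by at most $2t$ reports and contains at most $2L$ reports. So it meets at most $2L/\ell+2\le h_t$ consecutive blocks, the first of which has index at most $2t$.

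Among these blocks, discard those that are atypical, contain an alteration, or are not entirely inside the window. Also discard the last of the blocks that remain. Since $1\le\eta^2L/\ell$, the number discarded is at most
$$2\eta h_t+2\eta^2L/\ell+3\le(10\eta+5\eta^2)L/\ell .$$
Even after alteration, they account for at most $(10\eta+7\eta^2)L\le11\eta L$ symbols of the window.

*4) The retained blocks.* For a retained block, take $S$ to be the actual observer state, under attack, at its beginning. Its $\ell-m+1\ge(1-\eta)\ell$ variables $Y_s$ are then terms of the sum in (4). The total number $L'$ of these terms satisfies $(1-12\eta)L\le L'\le L$.

Alterations do not change what has been read up to a given point of the alignment. Hence $q_{\tilde n_s}\in S_s$ for each of these terms.

- If $t-L\ge\nu$, then $\tilde n_s\ge n_{t-L}\ge\tau$, and (2) gives $\mu_s\in J_F$.
- If $t<\nu$, recall that the block discarded last is typical and lies later in the window. Therefore $\tilde n_s+k\le n_t<\tau$, and (2) gives $\mu_s\in J_N$.

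The average $\bar\mu$ of these $L'$ means lies in the same interval, and $|\bar\mu|\le B$. There are at most $L/\ell$ retained blocks, so (5) yields
$$|\bar Z_t-\bar\mu|\le\frac\gamma2+2B\,\frac{L-L'}L\le\frac\gamma2+24B\eta=\gamma .\qquad∎$$

## V. Error-Tolerant Diagnosability

The two propositions lead to the following diagnoser.

**Algorithm 1** (Diagnosis under errors and attacks).

*Input:* a tamper-tolerant plant $G$, a nonsingular channel $W$, and parameters $C$ and $\alpha$.

1. For each $S\in\mathcal S$, construct $g_S$ by Proposition 2 with $\Psi=\Psi_S$ and $\gamma=1/5$.
2. As symbols arrive, update the observer state and the average $\bar Z_t$ defined by (3) and (4).
3. Raise the alarm at the first $t\ge L_t$ with $\bar Z_t>1/2$.

**Theorem 1.** Let $W$ be a nonsingular memoryless channel with support $AT$. The following are equivalent.

1) $G$ is $C$-constrained tamper-tolerant diagnosable for every $C$.

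2) $G$ is error-tolerant diagnosable under $W$.

3) There is $A\ge1$ such that, for every integer $C\ge0$ and every $0<\alpha\le1/2$, some diagnoser has the following property. On every infinite run, with probability at least $1-\alpha$, and simultaneously for all $(C,1/A)$-attackers,
$$\nu\le T\le\nu+A\big(C+\ln(\nu/\alpha)\big). \tag{6}$$
On a fault-free run, (6) means $T=\infty$.

When these statements hold, one can take $A=2^{O(|X|^2)}$, with an implied constant that depends only on $W$.

*Proof.* (1 ⇒ 3) Use Algorithm 1. Proposition 3 applies with $J_N=[-1/5,1/5]$ and $J_F=[4/5,6/5]$. On its good event, $\bar Z_t\le2/5$ when $t<\nu$, and $\bar Z_t\ge3/5$ when $t-L_t\ge\nu$. In particular, there is no false alarm.

On a faulty run, let $x=C+\ln(\nu/\alpha)>1/2$ and $\Delta=\lceil16A_0^2x\rceil$. Since $\ln(\nu+\Delta)\le\ln\nu+\sqrt\Delta$, we have
$$L_{\nu+\Delta}\le A_0(x+\sqrt\Delta)+1\le\Delta .$$
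The alarm is therefore raised by time $\nu+\Delta$, and (6) holds with $A=18A_0^2$. Every $(C,1/A)$-attacker is also a $(C,1/A_0)$-attacker. Finally, $m=O(k)$ and $B=2^{O(k)}$, so $A=2^{O(k)}$.

(3 ⇒ 2) Take the attacker that makes no alterations.

(2 ⇒ 1) Suppose that 1) fails. By Proposition 1, a confusable pair $(q_N,q_F)$ shares an infinite word $v$. Choose finite runs to $q_N$ and $q_F$, with records $r_N$ and $r_F$ that report the same word $y$. Extending the runs along $v$ gives an infinite fault-free run and an infinite faulty run.

Since the support of $W$ is $AT$, the channel begins with $r_N$ on the first run with some probability $\pi_N>0$. Likewise, it begins with $r_F$ on the second run with some probability $\pi_F>0$. Conditional on either event, the report is $y$ followed by the report on input $v$.

Let $\beta$ be the probability that a given diagnoser raises an alarm under this common distribution. Definition 3 requires both $\pi_N\beta\le\alpha$ and $\pi_F(1-\beta)\le\alpha$. This is impossible for $\alpha<\min(\pi_N,\pi_F)/2$. ∎

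**Corollary 1.** For nonsingular memoryless channels, error-tolerant diagnosability depends only on the plant and the support of the channel. It can be verified in polynomial time.

*Proof.* Combine Theorem 1 with the test following Proposition 1. ∎

The proof of (2 ⇒ 1) also applies to a diagnoser that receives finitely many independent reports of the same word, since all of them begin with the prescribed record with positive probability. Thus replicating a sensor measuring unit and its nonsingular channel cannot make a plant diagnosable.

We next show that nonsingularity is exactly the right condition.

**Theorem 2.** For every singular memoryless channel $W$ with support $AT$, some two-state plant is tamper-tolerant but not error-tolerant diagnosable under $W$.

*Proof.* Choose a real row vector $\kappa\ne0$ with $\kappa K=0$. Write $\kappa=\kappa^+-\kappa^-$, where the two parts are nonnegative and have disjoint supports. Row $a$ of $K$ has sum $1-(1-\iota)d_a>0$, so neither part vanishes.

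Let the initial state have self-loops on the support of $\kappa^+$. A fault leads to a second state with self-loops on the support of $\kappa^-$. No confusable pair shares a nonempty word, so the plant is tamper-tolerant.

If the input symbols are independent with distribution $\pi$, then the reported symbols are independent, and $b$ has probability
$$\frac{\iota_b+(1-\iota)\sum_a\pi_aw_{ab}}{1-(1-\iota)\sum_a\pi_ad_a}=\iota_b+(1-\iota)\frac{(\pi K)_b}{\sum_c(\pi K)_c}.$$
Since $\kappa^+K=\kappa^-K$, this distribution is the same for $\pi$ proportional to $\kappa^+$ as for $\pi$ proportional to $\kappa^-$. A distribution on fault-free runs and a distribution on faulty runs thus give the same report distribution. Averaging Definition 3 over them gives $1-\alpha\le\Pr(T<\infty)\le\alpha$, which fails for $\alpha<1/2$. ∎

Without noise, the proof of Proposition 1 gives a delay of $O(|X|^2(c+1))$ against $c$ attacks. The next theorem shows that any fixed amount of noise can force the factor $|X|^2$ into the exponent.

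**Theorem 3.** Let $\Sigma_o=\{0,1\}^3$. Let $W$ flip the last bit of each symbol with probability $p\in(0,1/2)$ and make no other errors, and let $AT$ be its support. For every $n\ge2$ there is a tamper-tolerant plant with $4n+2$ states that has the following property.

Suppose that, against every possibly randomized $(C,0)$-attacker, a diagnoser has false alarm probability at most $\alpha\le1/4$ on every run, and satisfies $\Pr(T\le t)\ge1/2$ on every run with $\tau=1$. Then
$$t\ge(1-2p)^{-n(n+1)}\max\Big\{p\ln\frac1{2\alpha},\ \frac{C+1}4\Big\}.$$

*Proof.* A normal state consists of a counter modulo $n$ and a parity bit. A faulty state consists of a counter modulo $n+1$ and a parity bit. The plant starts in the normal state $(0,0)$, from which the fault event leads to the faulty state $(0,0)$. Each symbol $(b_1,b_2,z)$ increments the counter and adds $z$ to the parity, subject to the following rules.

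- In a normal state, $b_1=1$ exactly when the counter returns to zero, and $b_2$ is free.
- In a faulty state, $b_2=1$ exactly when the counter returns to zero, and $b_1$ is free.
- A symbol with $b_1=b_2=1$ is a *checkpoint*. It is allowed only if the resulting parity is $0$ in a normal state, or $1$ in a faulty state. It then resets the parity to $0$.

In an infinite shared word, $b_1=1$ recurs with period $n$ and $b_2=1$ recurs with period $n+1$. By the Chinese remainder theorem, there are infinitely many checkpoints. The sum of the bits $z$ after one checkpoint, up to and including the next, would be both even and odd. Hence the plant is tamper-tolerant.

Now put $b_1=1$ at the multiples of $n$ and $b_2=1$ at the multiples of $n+1$. The checkpoints divide the word into frames of length $f=n(n+1)$. Choose the bits $z$ of each frame uniformly subject to even parity, independently for different frames. This gives a random fault-free run. Odd parity gives a random run with $\tau=1$. With $\lambda=(1-2p)^f$, the received frames are independent with respective distributions
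$$P_\pm(z_1\cdots z_f)=2^{-f}\big(1\pm\lambda(-1)^{z_1+\dots+z_f}\big).$$
An incomplete frame is uniform in both cases. Since $1-\lambda\ge2p$, the likelihood ratio of the first $t$ symbols is at most
$$\Big(\frac{1+\lambda}{1-\lambda}\Big)^t\le e^{\lambda t/p}.$$
Therefore $1/2\le\alpha e^{\lambda t/p}$, which is the first bound.

For the second bound, let an attacker on the faulty run flip the last bit of each odd received frame with probability $2\lambda/(1+\lambda)$. This turns $P_-$ into $P_+$, using at most $\lambda t$ alterations on average by time $t$. Stop the attacker after $C$ alterations. By Markov's inequality, stopping affects the first $t$ symbols with probability at most $\lambda t/(C+1)$. Hence $1/2\le\alpha+\lambda t/(C+1)$, which gives $t\ge(C+1)/(4\lambda)$. ∎

The channel in Theorem 3 is nonsingular. For this channel, the worst-case value of $A$ in Theorem 1 is therefore $2^{\Theta(|X|^2)}$.

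## VI. Unknown Error Intensity and Bursty Losses

Some knowledge of the channel is indispensable. For example, $a^\omega$ under flip probability $1/3$ has the same report distribution as $b^\omega$ under flip probability $2/3$. However, the diagnoser can adapt to the overall intensity of the errors.

**Definition 5.** A *degradation scale* is a continuous family $(W_\theta)_{0\le\theta\le\theta_{\max}}$ of nonsingular channels, with supports contained in $AT$, that has the following property. For $\theta\le\theta'$, the report of $W_{\theta'}$ on any input is distributed as that of some channel $W'$ followed by $W_\theta$, where each step of $W'$ is a copy with probability at least $e^{-(\theta'-\theta)}$.

**Example 3.** Assign rates to deletions and substitutions, with total rate at most one for each symbol. Let each symbol evolve for time $\theta$ as a continuous-time Markov chain in which deletion is absorbing. Then $K$ is a matrix exponential, so it is invertible. These channels form a degradation scale whenever $AT$ contains their supports. Special cases are an unknown common loss probability in $[0,d]$ with $d<1$, and an unknown binary flip probability in $[0,p]$ with $p<1/2$.

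**Theorem 4.** Let $G$ be tamper-tolerant and let $(W_\theta)$ be a degradation scale. Then statement 3) of Theorem 1 holds for all $W_\theta$ with a diagnoser that does not depend on $\theta$. One can take $A=2^{O(|X|^2)}$, with an implied constant that depends only on the scale.

*Proof.* Put $\gamma=e^{-k\theta_{\max}}/6$ and consider the grid of points $\theta_i=i\gamma/k$ in $[0,\theta_{\max}]$. It has $h=2^{O(k)}$ points. Apply Proposition 2 to $W_{\theta_i}$, the sets $\Psi_S$, and the accuracy $\gamma$ to obtain a score $g^{(i)}$. By compactness, we may use common values $m=O(k)$ and $B=2^{O(k)}$, and a common upper bound on $\iota$. Form the averages $\bar Z^{(i)}_t$ by (3) and (4), with $\alpha/h$ in place of $\alpha$.

At each time $t\ge L_t$, the diagnoser looks for the least $i$ such that
$$\bar Z^{(i)}_t\le3\gamma\qquad\text{or}\qquad\bar Z^{(i)}_t\ge1-3\gamma .$$
It raises the alarm if this index exists and satisfies the second inequality.

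Let $\theta$ be the true parameter, and let $i^*$ be the largest index with $\theta_{i^*}\le\theta$. For $i\le i^*$, regard $W_\theta$ as a channel $W'$ followed by $W_{\theta_i}$. The first $k$ steps of $W'$ are all copies with probability at least $\beta_i=e^{-k(\theta-\theta_i)}$. Conditioning on the output of $W'$ shows that, under $W_\theta$, the score $g^{(i)}$ satisfies the hypothesis of Proposition 3 with
$$J_N=[-\gamma,\ 1-\beta_i+\gamma],\qquad J_F=[\beta_i-\gamma,\ 1+\gamma].$$
Here $\beta_i\ge6\gamma$ and $\beta_{i^*}\ge1-\gamma$. By a union bound, the following hold with probability at least $1-\alpha$, for all $(C,1/A_0)$-attackers and all $t\ge L_t$.

- If $t<\nu$, then $\bar Z^{(i^*)}_t\le3\gamma$, and $\bar Z^{(i)}_t\le1-4\gamma$ for all $i\le i^*$.
- If $t-L_t\ge\nu$, then $\bar Z^{(i^*)}_t\ge1-3\gamma$, and $\bar Z^{(i)}_t\ge4\gamma$ for all $i\le i^*$.

In both cases, the selected index exists and is at most $i^*$. It triggers the alarm in the second case and not in the first. The delay calculation in Theorem 1 now gives (6) with $A=18A_0^2(1+2\ln h)$. ∎

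We finally consider losses with memory, following Gilbert [16]. Let $AT$ consist of all deletions. In the *Markov loss channel* with parameters $(p,p')$, a symbol is lost with probability $p'$ if the preceding symbol was lost, and with probability $p$ otherwise. The first symbol is lost with probability $p$. Losses are independent when $p=p'$ and positively correlated when $p<p'$. The proof below uses the classical link between injective analytic functions and generators of convolution algebras [17].

**Theorem 5.** For a known Markov loss channel with $0<p\le p'<1$, statements 1)–3) of Theorem 1 are equivalent, with no bound on $A$ asserted. For $(p,p')=(0.7,0.5)$, statement 1) does not imply statement 2).

*Proof.* The channel restarts after each report and makes no insertions. Hence the proof of Proposition 3 applies with $\iota=0$. The proof of (2 ⇒ 1) applies after appending a copy of the first symbol of $v$ to both records. It remains to prove Proposition 2 without the bounds on $m$ and $B$.

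Let $c=p/p'\in(0,1]$. The number of losses before the next report has generating function
$$H(z)=1-c+\frac{c(1-p')}{1-p'z}.$$
Let $M=\sum_aM_a$ be the shift operator, which has norm one. We now have $P_{by}=U_bP_y$ with $U_b=H(M)M_b$. Thus $\sum_bU_b=\psi(M)$, where $\psi(z)=zH(z)$. On the disc $\Omega=\{|z|<1/p'\}$,
$$\psi(z)-\psi(z')=(z-z')\Big(1-c+\frac{c(1-p')}{(1-p'z)(1-p'z')}\Big).$$
Both factors in the denominator have positive real part, so their product is not a negative real number. The expression in large parentheses is therefore nonzero. Hence $\psi$ is injective on $\Omega$. For $z'=0$ this expression is $H(z)$, so $H$ has no zero in $\Omega$.

By Runge's theorem, an analytic function on the simply connected domain $\psi(\Omega)$ is a locally uniform limit of polynomials. Apply this to $(1/H)\circ\psi^{-1}$. We obtain polynomials $f_n$ such that $f_n(\psi(z))H(z)\to1$ uniformly on a circle with radius in $(1,1/p')$. By Cauchy's estimate, $f_n(\psi(M))H(M)\to I$ in norm, and so
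$$f_n\Big(\sum_bU_b\Big)U_a\longrightarrow M_a .$$
Each prefix indicator is thus a uniform limit of finite combinations $\sum_yc_yP_y$. These define the required functions $g$ as in Proposition 2, and the equivalence follows.

For the second claim, let $\Sigma_o=\mathbb Z_3$. The plant either generates $(1\,2\,0)^\omega$, or suffers an initial fault and generates $(2\,1\,0)^\omega$. No confusable pair shares a word of length two, so the plant is tamper-tolerant.

Starting from position zero, the distances between successive delivered positions are independent. A distance equals $1$ with probability $0.3$, and equals $j\ge2$ with probability $0.7\cdot2^{-(j-1)}$. Modulo three, it equals $0$, $1$, and $-1$ with probabilities $0.2$, $0.4$, and $0.4$. The fault-free report is therefore a symmetric random walk on $\mathbb Z_3$ started at zero, and the faulty report is distributed as its negative. The two distributions coincide, so statement 2) fails. ∎

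## VII. Conclusions

For a plant that does not react to the errors, tolerance of every finite attack budget is exactly the condition for diagnosis through a known nonsingular memoryless channel with the same types of corruption. The error probabilities affect the design of the diagnoser and its delay, but not its existence. Verification is polynomial, whereas the worst-case delay is exponential in $|X|^2$. The diagnoser uses signed scores derived from the channel, and it succeeds on a plant for which least-cost estimation fails under every cost table.

Three questions remain open here. The first is whether error-tolerant diagnosability is decidable for singular channels. The second is which multiparameter families of unknown channels admit a single diagnoser. The third concerns closed-loop operation, in which a supervisor makes the behavior of the plant depend on past errors.

## References

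[1] Y. Li, C. N. Hadjicostis, N. Wu, and Z. Li, "Error- and tamper-tolerant state estimation for discrete event systems under cost constraints," arXiv:2011.01371, 2020.

[2] M. Sampath, R. Sengupta, S. Lafortune, K. Sinnamohideen, and D. Teneketzis, "Diagnosability of discrete-event systems," *IEEE Transactions on Automatic Control*, vol. 40, no. 9, pp. 1555–1575, 1995.

[3] T. S. Yoo and S. Lafortune, "Polynomial-time verification of diagnosability of partially observed discrete-event systems," *IEEE Transactions on Automatic Control*, vol. 47, no. 9, pp. 1491–1495, 2002.

[4] L. K. Carvalho, J. C. Basilio, and M. V. Moreira, "Robust diagnosis of discrete event systems against intermittent loss of observations," *Automatica*, vol. 48, no. 9, pp. 2068–2078, 2012.

[5] W. Dong, S. Gao, X. Yin, and S. Li, "Fault diagnosis of discrete-event systems under non-deterministic observations with output fairness," in *Proc. IEEE Conference on Decision and Control*, 2022.

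[6] L. Dong and Z. Li, "Rate–burst safety languages: The Farey structure of the burst boundary and discrimination under erasures," arXiv:2611.28606, 2026.

[7] D. Thorsley, T. S. Yoo, and H. E. Garcia, "Diagnosability of stochastic discrete-event systems under unreliable observations," in *Proc. American Control Conference*, 2008, pp. 1158–1165.

[8] E. Athanasopoulou, L. Li, and C. N. Hadjicostis, "Maximum likelihood failure diagnosis in finite state machines under unreliable observations," *IEEE Transactions on Automatic Control*, vol. 55, no. 3, pp. 579–593, 2010.

[9] N. Bertrand, S. Haddad, and E. Lefaucheux, "Accurate approximate diagnosability of stochastic systems," in *Proc. Language and Automata Theory and Applications*, 2016.

[10] S. Kiefer and A. P. Sistla, "Distinguishing hidden Markov chains," in *Proc. ACM/IEEE Symposium on Logic in Computer Science*, 2016.

[11] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger, "Universal discrete denoising: Known channel," *IEEE Transactions on Information Theory*, vol. 51, no. 1, pp. 5–28, 2005.

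[12] A. De, R. O'Donnell, and R. A. Servedio, "Optimal mean-based algorithms for trace reconstruction," in *Proc. ACM Symposium on Theory of Computing*, 2017.

[13] F. Nazarov and Y. Peres, "Trace reconstruction with $\exp(O(n^{1/3}))$ samples," in *Proc. ACM Symposium on Theory of Computing*, 2017.

[14] X. Chen, A. De, C. H. Lee, R. A. Servedio, and S. Sinha, "Polynomial-time trace reconstruction in the smoothed complexity model," arXiv:2008.12386, 2020.

[15] K. Mazooji and I. Shomorony, "Substring density estimation from traces," arXiv:2210.10917, 2022.

[16] E. N. Gilbert, "Capacity of a burst-noise channel," *Bell System Technical Journal*, vol. 39, no. 5, pp. 1253–1265, 1960.

[17] D. J. Newman, J. T. Schwartz, and H. S. Shapiro, "On generators of the Banach algebras $l_1$ and $L_1(0,\infty)$," *Transactions of the American Mathematical Society*, vol. 107, 1963.
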